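# Distributions on level-sets: negative correlation because one player loses

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a new proof of Srinivasan's theorem that rounding along any fixed pairing tree produces a vector in $\{0,1\}^t$ with prescribed marginals (of integer sum), fixed weight, and negative correlation. The algorithm is a knockout tournament, and we derive negative correlation from the fact that one of the two players in each match loses. The argument needs no potential function, conditioning or convexity, and it never uses the winning probabilities.

## 1. Introduction

We present a short, self-contained proof of the main theorem of Srinivasan [13]. The setting is as follows. Write $[t]=\{1,\dots,t\}$, and let $p_1,\dots,p_t\in[0,1]$ have an integer sum $\ell$. The task is to generate random bits $X_1,\dots,X_t$ with three properties:

**(A1)** $\Pr[X_i=1]=p_i$ for each $i$;

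**(A2)** $\sum_i X_i=\ell$ with probability one;

**(A3)** for each $S\subseteq[t]$ and each $c\in\{0,1\}$,
$$\Pr\Big[\bigwedge_{i\in S}(X_i=c)\Big]\le\prod_{i\in S}\Pr[X_i=c].$$

A *pairing tree* is a rooted tree with leaf-set $[t]$ whose internal nodes each have a left and a right child. Srinivasan's algorithm rounds two coordinates at a time, working up such a tree. Theorem 2.1 of [13] asserts that the output satisfies (A1)–(A3) for every pairing tree, and this is the statement we prove. Its substance is (A3).

**Earlier proofs.** The proof in [13] removes two sibling leaves and applies induction, with cases according to how many of them lie in $S$. The simplest later proof we know is the potential argument of Gandhi, Khuller, Parthasarathy and Srinivasan [9], in the form given by Chekuri, Vondrák and Zenklusen [5, Lemma 4.1]. It follows the random fractional vector $x$ through the algorithm, conditions on its current value, and shows that $\prod_{i\in S}x_i$ is a supermartingale. This rests on each step having mean zero and on the concavity of the product in the direction of the step; see Harvey and Olver [10] for the general principle. The recent proof of Amtoft and Banerjee [1] also maintains an invariant from step to step. Stronger forms of negative dependence are established, with more work, in [2, 3, 7, 11].

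**The present proof.** We look only at the final output, and compare the two sides of one match. Let $A$ and $B$ indicate that all members of $S$ on the left and on the right, respectively, receive the value $c$. Let $A_0$ and $B_0$ be the values these indicators would take if the corresponding side lost the match. One side does lose, so
$$(A-A_0)(B-B_0)=0.$$
Taking expectations gives $\mathbf E[AB]\le\mathbf E[A]\,\mathbf E[B]$, and (A3) follows.

The simplification lies in what the proof needs, since the potential argument is also short. The evolving vector, the conditional expectations and the concavity inequality all disappear. There are no cases on $S$, and the proof of (A3) does not use the fact that steps have mean zero. Its one inequality is that two numbers of the same sign have a non-negative product. The potential argument has the advantage of also covering pairs chosen adaptively. Ours needs the tree to be fixed in advance, as it is in Srinivasan's theorem.

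Several ingredients come from earlier work. The rounding step is the pivotal step of Deville and Tillé [6]. The tournament viewpoint appears in Brown Kramer, Cutler and Radcliffe [2], and Jonasson [11] exploits the independence of the matches. Subtracting baselines to make a product vanish is the idea behind the usual proof of the zero-one lemma of Dubhashi and Ranjan [8]. Our contribution is to use the random baselines $A_0,B_0$ to get (A3) directly; we are not aware of an earlier proof along these lines.

The algorithm and the proof are in §2. Two by-products are recorded in §3.

## 2. The sampling algorithm

### 2.1. The basic step

Each index $i$ carries a value, initially $p_i$. A step acts on two indices, with values $\alpha,\beta\in[0,1]$. Put $b=1$ if $\alpha+\beta\ge1$ and $b=0$ otherwise, and put $r=\alpha+\beta-b\in[0,1]$. Since $\alpha$ lies between $b$ and $r$, we can choose $\lambda\in[0,1]$ with
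$$\alpha=\lambda r+(1-\lambda)b,\qquad\text{and hence}\qquad \beta=(1-\lambda)r+\lambda b.\tag{1}$$
The first index *wins* with probability $\lambda$, and otherwise the second wins. The loser is fixed at $b$, and the winner continues with the value $r$.

This is the procedure `simplify` of [13] with its cases merged. Indeed, (1) gives $\lambda=\alpha/(\alpha+\beta)$ when $0<\alpha+\beta<1$, and $\lambda=(1-\alpha)/(2-\alpha-\beta)$ when $1\le\alpha+\beta<2$.

[When both new values are integers, [13] may pass on the other index. This does not affect the output: a step with an integer input changes neither value, and passes on the fractional index if there is one.]

### 2.2. Algorithm and analysis

Fix a pairing tree $T$ with root $o$, and let $T_u$ be the subtree rooted at a node $u$. The algorithm performs one step at each internal node, on the two indices passed up by its children.

The numbers $b,r,\lambda$ do not depend on who wins, so they can be computed in advance. Set $r_i=p_i$ at each leaf. At a node $v$ with left child $u$ and right child $w$, let $b_v,r_v,\lambda_v$ be the numbers of §2.1 for $(\alpha,\beta)=(r_u,r_w)$. Summing $r_u+r_w=r_v+b_v$ over the internal nodes gives
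$$r_o+\sum_v b_v=\ell.\tag{2}$$
In particular $r_o$ is an integer, so it is $0$ or $1$.

The algorithm is thus the following tournament.

> At each internal node $v$, toss an independent coin that points to the left child with probability $\lambda_v$, and otherwise to the right child. The *champion* of a leaf is the leaf itself. The champion of $v$ is the champion of the child to which the coin points; the champion of the other child *loses at $v$* and receives the output $b_v$. The champion of the root receives the output $r_o$.

There are $t-1$ matches. If arithmetic operations and coin tosses have unit cost, the running time is $O(t)$. On a balanced tree, playing each level in parallel takes $O(\log t)$ time and $O(t)$ work.

Let $X_i$ be the output of leaf $i$, and let $Y_u$ be the output of the champion of $u$. Then $Y_o=r_o$, and for a child $u$ of $v$,
$$Y_u=\begin{cases}Y_v&\text{if the coin at $v$ points to $u$,}\\ b_v&\text{otherwise.}\end{cases}\tag{3}$$
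So $Y_u$ depends only on the coins at proper ancestors of $u$. The coins in $T_u$ determine which leaf is the champion of $u$, and the outputs of all other leaves of $T_u$.

**Theorem 2.1 ([13])** *Let $p_1,\dots,p_t\in[0,1]$ have an integer sum $\ell$, and let $T$ be any fixed pairing tree. Then the output $(X_1,\dots,X_t)$ satisfies (A1), (A2) and (A3).*

*Proof.* Each term on the left of (2) is awarded to exactly one leaf, which gives (A2).

The coin at $v$ is independent of $Y_v$. Hence, by (1) and (3), $\mathbf E[Y_v]=r_v$ implies $\mathbf E[Y_u]=r_u$ for both children $u$ of $v$. Descending from the root to the leaves gives (A1).

For (A3), fix $S$ and $c$. Let $I_u$ be the indicator that $X_i=c$ for every leaf $i\in S$ of $T_u$. Consider a node $v$ with children $u,w$, and write $A=I_u$ and $B=I_w$, so that $I_v=AB$. Let $A_0$ be the value of $A$ when the output of the champion of $u$ is replaced by $b_v$. Define $B_0$ from $B$ and $w$ in the same way. We make three observations.

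(i) $A_0$ depends only on the coins in $T_u$, and these affect neither $B$ nor $B_0$. So $A_0$ is independent of $(B,B_0)$. Likewise, $B_0$ is independent of $A$.

(ii) One of the two champions loses at $v$ and really receives $b_v$. So $(A-A_0)(B-B_0)=0$.

(iii) Replacing an output by $c$ can only raise these indicators, and replacing it by $1-c$ can only lower them. Since $b_v$ is a constant, $A-A_0$ and $B-B_0$ are either both always non-positive or both always non-negative.

Using (i), (ii) and (iii) in turn,
$$\operatorname{Cov}(A,B)=\operatorname{Cov}(A-A_0,\,B-B_0)=-\,\mathbf E[A-A_0]\;\mathbf E[B-B_0]\le0.\tag{4}$$
That is, $\mathbf E[I_v]\le\mathbf E[I_u]\,\mathbf E[I_w]$. Applying this at every internal node yields $\mathbf E[I_o]\le\prod_{i\in[t]}\mathbf E[I_i]$. This is (A3), because $I_i=1$ for $i\notin S$. □

## 3. Applications

The same argument has two further uses. In both, $(X_1,\dots,X_t)$ is the output of the algorithm under the hypotheses of Theorem 2.1.

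### 3.1. Large deviations

In [13], tail bounds are deduced from (A3) through a theorem of Panconesi and Srinivasan [12]. For this algorithm, they also follow directly from (4).

**Corollary 3.1 ([12, 13])** *Let $a_1,\dots,a_t\in[0,1]$ and $Z=\sum_i a_iX_i$, and suppose that $0\le\mu_2\le\mathbf E[Z]\le\mu_1$. Then*
$$\Pr[Z\ge(1+\delta)\mu_1]\le\Big(\frac{e^\delta}{(1+\delta)^{1+\delta}}\Big)^{\mu_1}\quad\text{for }\delta\ge0,$$
$$\Pr[Z\le(1-\delta)\mu_2]\le e^{-\mu_2\delta^2/2}\quad\text{for }0\le\delta\le1.$$

*Proof.* For a real $\theta$, redefine $I_u$ as the product of $e^{\theta a_iX_i}$ over the leaves of $T_u$. Observations (i) and (ii) are unchanged. The conclusion of (iii) holds because $b_v\in\{0,1\}$ and the factors are positive and monotone in the same direction. Hence
$$\mathbf E[e^{\theta Z}]\le\prod_i\mathbf E[e^{\theta a_iX_i}]\le\exp\big((e^\theta-1)\,\mathbf E[Z]\big),$$
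where the second step uses $e^{\theta a}-1\le a(e^\theta-1)$ for $a\in[0,1]$. Markov's inequality with $\theta=\ln(1+\delta)$ gives the first bound. With $\theta=-\delta$, it gives the second, since $e^{-\delta}-1\le-\delta+\delta^2/2$. □

### 3.2. Pairwise covariances

The equalities in (4) also measure the correlation exactly. For the case where indices are processed in a linear order, formulas of this kind are due to Deville and Chauvet; see [4, §5].

**Corollary 3.2** *Let $v$ have children $u,w$, let $i$ be a leaf of $T_u$, and let $j$ be a leaf of $T_w$. Let $\pi_i$ be the probability that $i$ is the champion of $u$, and $\pi_j$ the probability that $j$ is the champion of $w$. Then*
$$\operatorname{Cov}(X_i,X_j)=-\pi_i\pi_j\,(r_u-b_v)(r_w-b_v).$$

*Proof.* Take $S=\{i,j\}$ and $c=1$ in (4), so that $A=X_i$ and $B=X_j$. Then $A-A_0$ is the product of $Y_u-b_v$ and the indicator that $i$ is the champion of $u$. These two factors depend on disjoint sets of coins, so $\mathbf E[A-A_0]=\pi_i(r_u-b_v)$. In the same way, $\mathbf E[B-B_0]=\pi_j(r_w-b_v)$. □

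## References

[1] T. Amtoft and A. Banerjee. Semantic reasoning about probabilistic correlations. arXiv:2612.18508, 2026.

[2] J. Brown Kramer, J. Cutler, and A. J. Radcliffe. Negative dependence and Srinivasan's sampling process. *Combinatorics, Probability and Computing*, 20:347–361, 2011.

[3] J. Byrka, P. Skowron, and K. Sornat. Proportional approval voting, harmonic $k$-median, and negative association. arXiv:1704.02183, 2017.

[4] G. Chauvet. On a characterization of ordered pivotal sampling. *Bernoulli*, 18:1320–1340, 2012.

[5] C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding for matroid polytopes and applications. arXiv:0909.4348, 2009.

[6] J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85:89–101, 1998.

[7] D. Dubhashi, J. Jonasson, and D. Ranjan. Positive influence and negative dependence. *Combinatorics, Probability and Computing*, 16:29–41, 2007.

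[8] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 13:99–124, 1998.

[9] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *Journal of the ACM*, 53:324–360, 2006.

[10] N. J. A. Harvey and N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. arXiv:1307.2274, 2013.

[11] J. Jonasson. The BK inequality for pivotal sampling a.k.a. the Srinivasan sampling process. *Electronic Communications in Probability*, 18(35):1–6, 2013.

[12] A. Panconesi and A. Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff-Hoeffding bounds. *SIAM Journal on Computing*, 26:350–368, 1997.

[13] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. In *Proc. IEEE Symposium on Foundations of Computer Science*, pages 588–597, 2001.
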